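# A Fat-Shattering Threshold for Variance Reduction by Critics in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which classes of value functions allow a critic to improve the rate at which the gradient of the average reward is estimated from one sample path of length $T$. The environment is a finite POMDP of any size, with bounded noisy rewards, bounded policy scores, and a known bound $\tau$ on its mixing time. The critic sees the state, and knows only that the relative value function lies in a bounded class $\mathcal V$. For convex $\mathcal V$, we prove that worst-case mean squared error $O(1/T)$ is attainable if and only if the fat-shattering dimension of $\mathcal V$ at scale $u$ is $O(u^{-2})$. For arbitrary bounded classes the critical exponent is again two. Below it, the error is $O(1/T)$. Above it, the minimax error has order $\tau\ln T/T$, which a truncated GPOMDP estimate with a constant baseline already attains. The upper bounds do not depend on the number of states or policy parameters. They need neither Bellman completeness nor a model of the state distribution.

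## 1 Introduction, Setting, and Preliminary Results

Policy gradient methods improve a controller by following an estimate of the gradient of its average reward. GPOMDP [3] forms this estimate from one sample path, with an accuracy governed by the mixing time. It credits each action with a stretch of future rewards: a short stretch causes bias, and a long one causes variance. Actor-critic methods [7, 13] try to escape this trade-off by using a value function from some class.

Greensmith, Bartlett and Baxter [4] analysed baselines and value functions as control variates, and found that closeness to the true value function is not the right criterion for a critic. Their bounds treat the value function as fixed. When it must be inferred from the path, a more basic question arises. For which classes does a critic help at all?

We answer this in terms of minimax rates. A class is learnable when its fat-shattering dimension is finite at every scale [1], but this is not enough to make it useful. Section 2 shows that if the dimension grows with exponent above two, no estimator improves on a constant baseline by more than a constant factor in the worst case. Section 3 shows that for a convex class of dimension $O(u^{-2})$, the rate $1/T$ is attainable. Section 4 gives the algorithm.

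Earlier guarantees of this rate use more than a value class. Kallus and Uehara [6] attain the efficiency bound for policy gradients under convergence rate conditions on four auxiliary functions, including the derivative of the state distribution. The minimax methods of Uehara, Huang and Jiang [14] use a second class, of weights.

The closest work to our upper bound is by Hirshberg and Wager [5]. For iid regression, they show that weights balanced against a convex Donsker class need no model of their own. Li and Jiang [8] balance recursively, for finite-horizon policy evaluation under value realizability. We borrow the idea of balancing. On a single path, however, weights fitted to the observed states depend on the transitions whose temporal differences they multiply. Our algorithm avoids this dependence without losing a logarithmic factor.

Mou, Wainwright and Bartlett [10] prove fat-shattering lower bounds for one-step problems with a known policy, where the rate $1/T$ is always attainable. Our lower bound hides structure in a random labelling of many states, an idea that goes back to Robins and Ritov [12].

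### POMDP with a Class of Value Functions

Fix a set $\mathcal X$ and a nonempty class $\mathcal V$ of functions $\mathcal X\to[-1,1]$. A controlled POMDP has a finite state space $\mathcal S\subseteq\mathcal X$, and finite observation and control spaces. In state $X_t$ it emits an observation $Y_t$, and the control $U_t$ is drawn from a positive, differentiable policy $\mu(Y_t,\theta)$, with $\theta\in\mathbb R^K$. The reward $R_t$ is drawn independently from a distribution that depends only on $X_t$ and has mean $r(X_t)$.

At the current $\theta$, write $P$ for the state transition matrix, $\pi$ for its stationary distribution, $\eta=\pi r$ for the average reward, and $\psi_t=\nabla\mu_{U_t}(Y_t)/\mu_{U_t}(Y_t)$ for the score.

**Assumption 1** *We have $\|\psi_t\|\le1$, $|R_t|\le4$ and $X_0\sim\pi$. Any two rows of $P^\tau$ are within total variation distance $1/e$. Some $h\in\mathcal V$ satisfies $h=r-\eta+Ph$ on $\mathcal S$.*

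Total variation means half the $\ell_1$ distance. The constant 4 lets every member of $\mathcal V$ be a value function, with room for reward noise. Differentiating $\pi=\pi P$ and multiplying by $h$ gives the policy gradient formula
$$\nabla\eta=\mathbb E[\psi_0h(X_1)].\tag{1}$$
In particular $\|\nabla\eta\|\le1$.

An estimator knows $\mathcal V$, $\tau$ and the policy, and sees $T$ steps of states, observations, controls and rewards. As in [4], the critic sees the state although the policy does not. Let $\mathcal M_T$ be the infimum over estimators $\Delta$ of the supremum of $\mathbb E\|\Delta-\nabla\eta\|^2$ over all $K$ and all controlled POMDPs satisfying Assumption 1.

Points $x_1,\dots,x_d$ are *$u$-shattered* if there are numbers $w_i$ such that, for every $\sigma\in\{\pm1\}^d$, some $f\in\mathcal V$ has $\sigma_i(f(x_i)-w_i)\ge u$ for all $i$. The supremum of such $d$ is $\operatorname{fat}(u)$. Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless a dependence is indicated.

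**Theorem 1** *Let $\tau\ge2$ and $\kappa=\sup_{u>0}u^2\operatorname{fat}(u)$.*

*(a) Let $\mathcal V$ be convex. If $\kappa<\infty$, then $\mathcal M_T\le C(\tau+\kappa)/T$ for all $T$. If $\kappa=\infty$, then $\limsup_T T\mathcal M_T=\infty$.*

*(b) For any $\mathcal V$ with $\operatorname{fat}(u)=O(u^{-p})$ and $p<2$, we have $\mathcal M_T=O(1/T)$.*

*(c) For any $\mathcal V$ with $\operatorname{fat}(u)=\Omega(u^{-p})$ and $p>2$, and all large $T$,*
$$c_p\frac{\tau\ln T}{T}\le\mathcal M_T\le C\frac{\tau\ln T}{T}.$$

For example, a Hölder ball of order $s$ on $[0,1]^k$ has $\operatorname{fat}(u)\asymp u^{-k/s}$, so it gives the rate $1/T$ exactly when $s\ge k/2$. Knowing that the value function is Lipschitz improves the rate in two dimensions, and does not in three. We do not settle the boundary $p=2$ for nonconvex classes.

### Dependent Samples

The scores $\psi_t$ and the temporal differences
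$$\zeta_t=R_t-\eta+h(X_{t+1})-h(X_t)$$
are bounded martingale differences. By Burkholder's inequality, a sum of $m$ martingale differences has $L^4$ norm at most $C\sqrt m$ times the largest $L^4$ norm of a term. Hence the average $\hat\eta$ of $m$ consecutive rewards satisfies $\|\hat\eta-\eta\|_{L^4}\le C/\sqrt m$.

Call a transition matrix *$\delta$-regenerative* if all its rows dominate $(1-\delta)\nu$ for a single distribution $\nu$.

**Lemma 2** *Let $0<\delta\le1/2$ and $L=2\tau\lceil\ln(2/\delta)\rceil+1$. Then $P^{L-1}$ and $P^L$ are $\delta$-regenerative. Every $\delta$-regenerative $Q$ with stationary distribution $\pi$ satisfies, for $s\ge1$,*
$$\|Qg-\pi g\|_{L^s(\pi)}\le2\delta^{1-1/s}\|g\|_{L^s(\pi)}.$$

*Proof.* The rows of $A=P^{(L-1)/2}$ are within $\delta/2$ of $\pi$. For $\pi(y)>0$ put $a(x,y)=\min\{1,A(x,y)/\pi(y)\}$, so that $\sum_y\pi(y)a(x,y)\ge1-\delta/2$. Then
$$A^2(x,y)\ge\pi(y)\sum_z\pi(z)a(x,z)a(z,y)\ge\pi(y)\Big(\sum_z\pi(z)a(z,y)-\delta/2\Big)_+ .$$
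The right side does not depend on $x$ and has mass at least $1-\delta$. This proves the first claim.

For the second, write $Q=(1-\delta)\nu+\delta Q'$. Jensen's inequality gives $|\delta Q'g|^s\le\delta^{s-1}Q|g|^s$. Integrating, $Qg$ is within $\delta^{1-1/s}\|g\|_{L^s(\pi)}$ of a constant. Replacing that constant by the mean at most doubles the distance. ∎

The next lemma is the disambiguation argument of Alon, Hanneke, Holzman and Moran [2].

**Lemma 3** *Given points $x_1,\dots,x_N$, numbers $w_i$ and $u>0$, there is a family $\mathcal A$ of index sets with $\ln|\mathcal A|\le CN(\operatorname{fat}(u)/N)^{0.99}$ such that, for every $f\in\mathcal V$, some $A\in\mathcal A$ satisfies*
$$\{i:f(x_i)\ge w_i+2u\}\subseteq A\subseteq\{i:f(x_i)>w_i\}.$$

*Proof.* Let $d=\operatorname{fat}(u)$; we may assume $d\le N$. A function labels $i$ with 1 if $f(x_i)\ge w_i+2u$, with 0 if $f(x_i)\le w_i$, and otherwise leaves $i$ unlabelled. For a subclass $\mathcal H$, let $t(\mathcal H)$ count the index sets on which it realizes every labelling. If $\mathcal H_0,\mathcal H_1$ are its subclasses with the two labels at $i$, then $t(\mathcal H)\ge t(\mathcal H_0)+t(\mathcal H_1)$, because $i$ can be added to any set counted by both.

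Given $f$, start with $\mathcal H=\mathcal V$ and scan the indices. At each one, propose the label whose subclass has the larger $t$. If $f$ has the opposite label, correct the proposal and restrict $\mathcal H$ to that label. Each correction at least halves $t$, so there are at most $d\log_2(eN/d)$ corrections, and none if $d=0$. Their positions determine the final labelling. Hence $\ln|\mathcal A|\le Cd\ln^2(eN/d)$, which implies the bound. ∎

We use this lemma at geometrically spaced levels $u_k=u_0(1+\rho)^k$, $k\ge0$. For real $z$ and $s\ge1$,
$$\frac{z_+^s}{(1+\rho)^s}-u_0^s\le\sum_k(u_{k+1}^s-u_k^s)1\{z\ge u_{k+1}\}\le\sum_k(u_{k+1}^s-u_k^s)1\{z>u_k\}\le(1+\rho)^sz_+^s.\tag{2}$$

Define the *critical scale*
$$\varepsilon_n=\max\Big\{n^{-3/5},\ \sup_{u>0}\,u\,\big(\min\{\operatorname{fat}(u),n\}/n\big)^{2/3}\Big\}.$$
Three properties follow directly from the definition:

- $\varepsilon_m\le(n/m)^{2/3}\varepsilon_n$ for $m\le n$;
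- $\varepsilon_n^2\le(\kappa+1)/n$;
- $\varepsilon_n=o(n^{-1/2})$ if $\operatorname{fat}(u)=o(u^{-2})$.

**Lemma 4** *Let $Z_1,\dots,Z_n$ be a stationary, $\frac12$-regenerative finite chain. Attach to each of its states a point of $\mathcal X$, at which $f$ is evaluated, and a mark $y\in[0,1]$. Let $\hat{\mathbb E}$ denote the sample average, $s\in\{1,4/3\}$ and $0<\rho\le1/2$. With probability at least $1-C_\rho n^{-3}$, all $f\in\mathcal V$ satisfy*
$$\big|\hat{\mathbb E}[yf_+^s]-\mathbb E[yf_+^s]\big|\le\rho\,\mathbb E[yf_+^s]+C_\rho\varepsilon_n^s.$$

*Proof.* Take $u_0=\varepsilon_n$. Fix $k$ with $u_k<1$, and let $d=n(\varepsilon_n/u_k)^{3/2}\in[n^{1/10},n]$. We claim that, except with probability $Ce^{-c_\rho d}$, all $f\in\mathcal V$ satisfy
$$\hat{\mathbb E}[y1\{f\ge u_{k+1}\}]\le(1+C\rho)\,\mathbb E[y1\{f>u_k\}]+C_\rho(d/n)^{0.95},\tag{3}$$
together with the inequality in which $\hat{\mathbb E}$ and $\mathbb E$ are exchanged.

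Given the claim, multiply by $u_{k+1}^s-u_k^s$ and sum over the $O_\rho(\ln n)$ levels. Since $s<1.425$, the error terms sum to at most $C_\rho\sum_ku_k^s(\varepsilon_n/u_k)^{1.425}\le C_\rho\varepsilon_n^s$. The lemma then follows from (2), after rescaling $\rho$.

To prove the claim, note that $\min\{\operatorname{fat}(\rho u_k/2),n\}\le C_\rho d$. So either the claim is trivial or $\operatorname{fat}(\rho u_k/2)\le C_\rho d$.

Split the chain [11]: at each step, with probability $1/2$, draw the next state from $\nu$. After an initial piece of geometric length, the path consists of iid tours whose lengths are geometric with mean 2. The expected sum of a function over a tour is twice its stationary mean. Let $m_-=\lfloor(1-\rho)n/2\rfloor$ and $m_+=\lceil(1+\rho)n/2\rceil$. Except with probability $Ce^{-c\rho^2n}$, the sample contains the first $m_-$ tours and does not extend beyond tour $m_+$.

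Truncate every tour to $H=\lceil\log_2(2n/d)\rceil$ points. If $E$ is the number of points removed from a tour, then $\mathbb EE\le d/n$ and $\mathbb Ee^{E/2}\le1+Cd/n$. So, except with probability $Ce^{-d}$, the initial piece and the points removed from the first $m_+$ tours number at most $Cd$. It therefore suffices to treat $m\in\{m_-,m_+\}$ truncated tours.

Let $F_j(A)$ be the total mark of the points of tour $j$ that lie in $A$, and let primes denote an independent copy. Set
$$\Gamma=\sup_f\sum_{j\le m}\big[F_j(f\ge u_{k+1})-(1+\rho)F'_j(f>u_k)\big].$$
Condition on the unordered pairs of tours, and apply Lemma 3 to their at most $2nH$ points. Then $\Gamma$ is at most the maximum over $A\in\mathcal A$ of
$$\sum_j\Big[(1+\rho/2)\big(F_j(A)-F'_j(A)\big)-(\rho/2)\big(F_j(A)+F'_j(A)\big)\Big].$$
The differences have independent symmetric signs, and $(F_j-F_j')^2\le H(F_j+F_j')$. So each such sum has exponential moment at most 1 at $\lambda=\rho/(3H)$. Consequently
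$$\ln\mathbb Ee^{\lambda\Gamma}\le C_\rho nH(d/n)^{0.99}.$$
By Jensen's inequality, this bound survives if either the primed or the unprimed sum in $\Gamma$ is replaced by its expectation. By Markov's inequality, each of the two resulting suprema is at most $C_\rho nH^2(d/n)^{0.99}\le C_\rho n(d/n)^{0.95}$, except with probability $e^{-d}$. This proves both forms of (3). ∎

## 2 Large Classes: Baseline Methods

We first record what can be done without a critic.

**Theorem 5** *For every $\mathcal V$ and $T\ge2$, $\mathcal M_T\le C\tau\ln T/T$.*

*Proof.* Let $\ell=\tau\lceil\ln T\rceil$. If $T<4\ell$, output zero. Otherwise let $m=T-\ell$, let $\hat\eta$ be the average observed reward, and use
$$\Delta=\frac1m\sum_{t<m}\psi_t\sum_{k=1}^{\ell}(R_{t+k}-\hat\eta).$$
The inner sum equals
$$\big[h(X_{t+1})-h(X_{t+\ell+1})\big]+\sum_{k=1}^\ell\zeta_{t+k}+\ell(\eta-\hat\eta).$$
The first part contributes an average of bounded functions of $\ell+2$ consecutive steps. By (1) and mixing, its bias is at most $2/T$ and its variance is at most $C\ell/T$. The second contributes the martingale $m^{-1}\sum_sz_s\zeta_s$, where $z_s$ is a sum of at most $\ell$ earlier scores, so its second moment is at most $C\ell/T$. The third contributes a second moment of at most $C\ell^2/T^2$, by the $L^4$ bounds. ∎

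For the lower bound, say that $\mathcal V$ *contains a $(d,b)$-box* if there are $d$ points $x$, and numbers $m_x\pm g_x\in[-1,1]$ with $g_x\ge b$, such that for every $\sigma\in\{\pm1\}^d$ some $f_\sigma\in\mathcal V$ has $|f_\sigma(x)-m_x-\sigma_xg_x|\le1/d$ at all these points.

**Lemma 6** *A convex class with $\operatorname{fat}(b)\ge d$ contains a $(d,b)$-box. Any class with $\operatorname{fat}(2b)\ge d\ge1/b$ contains a $(d',b)$-box with $d'\ge cd/\ln^2d$.*

*Proof.* In the convex case, $\sup_f\sum_ia_if(x_i)\ge\sum_i(a_iw_i+b|a_i|)$ for every vector $a$. By separation, the closure of the restricted class contains $w+[-b,b]^d$.

For the general case we adapt a counting argument from [1]. Choose a function for each sign pattern, and round its values to the grid of spacing $1/d$, which has $n_0=2d+1$ points in $[-1,1]$. The *letter* of a pattern at $x$ is its sign together with the rounded value. For a set $\Sigma$ of patterns, let $t(\Sigma)$ count the ways to choose some coordinates, and a positive and a negative letter at each, so that all combinations of these letters occur in $\Sigma$. Each such choice gives a box. As in Lemma 3, $t(\Sigma)\ge t(\Sigma_+)+t(\Sigma_-)$, where $\Sigma_\pm$ are the patterns with a given positive or negative letter at one coordinate.

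Start from all $2^d$ patterns and scan the coordinates. If one sign holds more than $3/4$ of the current set, keep that sign. Otherwise branch, keeping the most common letter of each sign. A branch with $j$ splits ends with one pattern, so $2^d(3/4)^d(4n_0)^{-j}\le1$. Thus every branch has at least $cd/\ln d$ splits, and the full set has $t\ge2^{cd/\ln d}$. At most $(dn_0^2+1)^{d'}$ choices use $d'$ or fewer coordinates, which gives the claim. ∎

**Theorem 7** *There are absolute constants $c_0,C_2$ with the following property. Let $\tau\ge2$ and $\ell\ge1$ be integers, let $0<\beta\le1$, and put*
$$q=\frac\beta\tau\Big(1-\frac1\tau\Big)^\ell,\qquad b=\frac{c_0}{q}\sqrt{\frac\ell T}.$$
*If $b\ell\le1/4$ and $\mathcal V$ contains a $(d,b)$-box with $d\ge C_2\ell^3T/q^2$, then $\mathcal M_T\ge c\ell/T$.*

The system below occasionally remembers the sum of its last $\ell$ actions. This memory is part of the state, but it is encoded in a way that the path is too short to reveal.

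*Proof.* There is one observation. The controls are $U=\pm1$, with probabilities proportional to $e^{\theta U}$. We take $\theta=0$, so $\psi_t=U_t$.

*Labels.* A label is either $\bot$ or a pair $(k,s)$, where $0\le k\le\ell$ and $s$ is a sum of $k$ signs. There are $A\le4\ell^2$ labels. An independent coin governs each transition of the label $a_t$:

- With probability $\beta/\tau$, it moves to $(0,0)$.
- With probability $(1-\beta)/\tau$, it moves to $\bot$.
- Otherwise $(k,s)$ moves to $(k+1,s+U_t)$ if $k<\ell$, and every other label moves to $\bot$.

Call the resulting matrix $P_0$. Index each coin by the time that it leads to. Then $a_t$ depends only on the actions and on the coins at times in $[t-\ell,t]$.

For an unknown sign $\omega$, put $h_0(\bot)=0$ and
$$h_0(k,s)=\omega b(1-1/\tau)^{\ell-k}s/\ell.$$
Then $|h_0|\le b$. The function $r_0=h_0-P_0h_0$ equals $\omega bs/\ell$ at $(\ell,s)$ and vanishes elsewhere. Age $k$ has stationary probability $(\beta/\tau)(1-1/\tau)^k$, so $\mathbb E[U_0h_0(a_1)]=\omega bq$.

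*States.* Arrange points of the box in $N=\lfloor d/A\rfloor\ge C_2\ell T/(8q^2)$ groups of size $A$, and identify both the labels and each group with $\mathbb Z_A$. Give group $i$ an independent uniform key $z_i\in\mathbb Z_A$. State $(i,j)$ has label $j-z_i$. To make a transition, update the label, choose a group uniformly at random, and move to its state with that label. The mixing condition holds because $(1-1/\tau)^\tau\le1/e$.

Given the keys, draw independent signs $\sigma_x$ with means $h_0(\operatorname{label}(x))/g_x$. Let $h=f_\sigma$ and $r=h-Ph$, and let the rewards be $\pm4$ with mean $r$. Every such POMDP satisfies Assumption 1. We bound the Bayes risk under this prior, with $\omega$ uniform.

Let $\bar m$ be the average of $m_x$ over the states, and let $\bar h(a)$ be the average of $h$ over the $N$ states with label $a$. Independence across groups gives $\mathbb E(\bar h(a)-\bar m-h_0(a))^2\le C/N$. Since $\nabla\eta=\mathbb E[U_0\bar h(a_1)]$ for each POMDP,
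$$\mathbb E(\nabla\eta-\omega bq)^2\le C/N.\tag{4}$$

*Indistinguishability.* We change the law of the data in three steps. All reward means stay in $[-3,3]$, so changing one by $z$ costs at most $Cz^2$ in relative entropy. Let $I$ be the set of times whose group also occurs at another time. Each time belongs to $I$ with probability at most $T/N$, and $I$ is independent of the coins and actions.

First, replace $r(x)$ by $m_x+\sigma_xg_x-\bar m-(P_0h_0)(\operatorname{label}(x))$. Since $Ph(x)=(P_0\bar h)(\operatorname{label}(x))$, and the label process is independent of the keys and signs, this costs at most $CT/N$.

Second, at times in $I$, drop the term $P_0h_0$ and then make the signs $\sigma_x$ unbiased. Dropping the term costs $Cb^2$ per time. For a state with $k$ observed rewards, let $\Pi_\pm$ be their laws given $\sigma_x=\pm1$. The chi-squared divergence between the biased and unbiased mixtures is at most
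$$\frac{b^2}{g_x^2}\sum\frac{(\Pi_+-\Pi_-)^2}{2(\Pi_++\Pi_-)}\le\frac{b^2}{g_x^2}\sum\big(\sqrt{\Pi_+}-\sqrt{\Pi_-}\big)^2\le Ckb^2.$$
So each of these two changes costs at most $Cb^2T^2/N$. The rewards at times in $I$ are now generated from the states by a rule that does not involve $\omega$, and we may ignore them. At any other time, integrating out the sign leaves a reward with mean $m_{X_t}-\bar m+r_0(a_t)$.

Third, remove $r_0$. Condition on all actions, including those before time zero, on all states, and on the keys of the repeated groups. Their joint law does not involve $\omega$. The other keys are uniform and used at most once, so all that this reveals about the coins is the labels at times in $I$. By the chain rule, the cost is at most $C$ times the sum over $t\notin I$ of the mean square of the conditional expectation of $r_0(a_t)$, given this information and the earlier rewards. Now
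$$r_0(a_t)=\omega b\,1_{E_t}\,(U_{t-\ell}+\dots+U_{t-1})/\ell,$$
where $E_t$ has probability $q$ and depends only on the coins in $[t-\ell,t]$.

Suppose that $I$ misses $[t-\ell,t+\ell]$. Then these coins are independent of the actions, the revealed labels, and the rewards before time $t-\ell$, taken together. The remaining $\ell$ rewards raise the probability of $E_t$ to at most $q\big(\frac{1+b/2}{1-b/2}\big)^\ell\le2q$. The supposition fails with probability at most $3\ell T/N$. So the third step costs at most
$$CT\frac{b^2}{\ell}\Big(q^2+\frac{\ell T}{N}\Big).$$

The final law does not depend on $\omega$, and each cost is at most $C(c_0^2+1/C_2)$. For small $c_0$ and large $C_2$, Pinsker's inequality and the triangle inequality put the two original laws within total variation $1/2$. Hence every estimator has
$$\mathbb E(\Delta-\omega bq)^2\ge(bq)^2/2=c_0^2\ell/(2T).$$
Increasing $C_2$ makes (4) an arbitrarily small fraction of this, which proves the theorem. ∎

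*Proof of the lower bound in Theorem 1(a).* Fix $\ell$ and take $\beta=1$. By Lemma 6, Theorem 7 applies for large $T$ whenever $b^2\operatorname{fat}(b)\ge C_2c_0^2(\ell/q)^4$. The scale $b$ is proportional to $T^{-1/2}$ and $\operatorname{fat}$ is monotone, so $\kappa=\infty$ implies this for infinitely many $T$. Thus $\limsup T\mathcal M_T\ge c\ell$ for every $\ell$. ∎

*Proof of Theorem 1(c).* Choose $a>0$ with $p(1/2-4a)>1+8a$. Take $\ell=\lfloor a\tau\ln T\rfloor$ and $\beta=1/\ln T$. For large $T$ we have $q\ge T^{-3a}$ and $b\le T^{-1/2+4a}$, so $\operatorname{fat}(2b)\ge T^{1+8a}$. Lemma 6 gives a box with at least $T^{1+7a}\ge C_2\ell^3T/q^2$ points. Now apply Theorems 7 and 5. ∎

## 3 Small Classes: Actor-Critic Methods

Call a class *standard* if it is convex, symmetric, closed under pointwise limits, and contains the constant 1. Every class has a smallest standard superclass, its *hull*. Passing to the hull can only increase $\mathcal M_T$.

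**Theorem 8** *For a standard class,*
$$\mathcal M_T\le C\Big(\frac\tau T+\frac{\varepsilon^2_{\lceil T/\tau\rceil}}{\tau}\Big)\le C\,\frac{\tau+\kappa}{T}.$$

Strictly below the threshold, we can also compete with the estimate that is given the true value function,
$$\tilde\Delta_T=\frac1T\sum_{t<T}\psi_t\big(h(X_{t+1})-\pi h\big).$$
The cost depends on $\gamma=\big(\mathbb E\|\mathbb E[\psi_0\mid X_1]\|^4\big)^{1/4}$, which measures the effect of one action on the next state. The vectors $\pi(x)\mathbb E[\psi_0\mid X_1=x]$ are the columns of the matrix $G$ of [4], whose null space describes the unbiased critics.

**Theorem 9** *Let $\mathcal V$ be standard with $\operatorname{fat}(u)=o(u^{-2})$, and fix $\tau$ and $K$. There is an estimator using $4T$ steps with*
$$\mathbb E\|\Delta-\tilde\Delta_T\|^2\le\frac{C\tau^2\gamma^2+o(1)}{T},$$
*where $o(1)$ is uniform over controlled POMDPs satisfying Assumption 1.*

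So on systems where $\gamma$ and $\sup_{\mathcal S}|h|$ tend to zero, these classes give error $o(1/T)$. For a standard class with exponent $p>2$, the lower bound of order $\tau\ln T/T$ holds on systems of exactly this kind. Indeed, in Theorem 7 we have $\gamma\le\beta^{1/4}$, and by symmetry we may take $m_x=0$ and $g_x=b$.

Both theorems reduce to estimating a known weighted sum of the unknown values $h(x_i)$. Fix the absolute constant $\delta$ chosen in Section 4, and cut the path into *blocks* of length $L\asymp\tau$, as in Lemma 2. The end states $x_i=X_{iL}$ of the first $n$ blocks form the *reference sample*. Write
$$\langle v,f\rangle=\frac1n\sum_iv_if(x_i),\qquad\|v\|_4^4=\frac1n\sum_iv_i^4 .$$
Let $\|f\|_{\rm ref}$ and $\|f\|_\pi$ be the $L^{4/3}$ norms under the empirical distribution and under $\pi$. Let $|f|_{\rm ref}$ and $|f|_\pi$ be the corresponding distances from $f$ to the constants.

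For a standard class, Lemma 4 shows that with probability $1-O(n^{-3})$ the sample is *good*, meaning that
$$\|f\|_{\rm ref}\le C_0(\|f\|_\pi+\varepsilon_n),\qquad\|f\|_\pi\le C_0(\|f\|_{\rm ref}+\varepsilon_n)\qquad\text{for all }f\in2\mathcal V.\tag{5}$$
The constant $C_0\ge1$ does not depend on $\delta$.

We also use duality. Suppose that a linear functional $D$ of the values of $f$ on $\mathcal S$ satisfies $D(f)\le a|f|_{\rm ref}+t$ on $\mathcal V$. Then there is a vector $w$ with
$$\sum_iw_i=0,\qquad\|w\|_4\le a,\qquad\sup_{f\in\mathcal V}|D(f)-\langle w,f\rangle|\le t.\tag{6}$$
This follows from the minimax theorem, because the maximum of $\langle w,f\rangle$ under the first two constraints is $a|f|_{\rm ref}$.

The algorithm uses $O(\ln n)$ further segments of the path. We separate all segments by gaps of $\lceil4\log_2n\rceil$ blocks. By Lemma 2 they can then be coupled to independent stationary segments, with failure probability $O(n^{-3})$, and we treat them as such. Once $n$ exceeds an absolute constant, everything fits in $4n$ blocks.

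**Lemma 10** *Let $\mathcal V$ be standard. Fix a good reference sample and a vector $v$ with $\sum_iv_i=0$. The algorithm of Section 4 returns a number $\hat I$ such that, for an event $\mathcal E$ of probability $1-O(n^{-3}\ln n)$,*
$$\mathbb E\big[1_{\mathcal E}(\hat I-\langle v,h\rangle)^2\big]\le C\|v\|_4^2\,(\varepsilon_n^2+L/n).$$

*Proof of Theorem 8.* Let $n=\lfloor T/(4L)\rfloor$. If $n$ is below an absolute constant, output zero.

We first reduce to scalars. Let $\xi$ be uniform on $\{\pm1\}^K$. Given estimates $\Delta_\xi$ of $\xi\cdot\nabla\eta$, put $\Delta=\mathbb E_\xi[\xi\Delta_\xi]$. Bessel's inequality gives
$$\|\Delta-\nabla\eta\|^2\le\mathbb E_\xi(\Delta_\xi-\xi\cdot\nabla\eta)^2.$$
Clip each $\Delta_\xi$ to $[-n^{3/4},n^{3/4}]$. Since $\mathbb E_\xi(\xi\cdot z)^4\le3\|z\|^4$, clipping and all exceptional events together contribute $O(n^{-3/2}\ln n)$ to the mean squared error. We ignore them from now on.

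Fix $\xi$ and let $B_\xi=\|\xi\cdot\psi_0\|_{L^4}$, so that $\mathbb E_\xi B_\xi^2\le\sqrt3$. Let $\Psi_i$ and $S_i$ be the sums of $\xi\cdot\psi_t$ and of $R_t$ over block $i$, and let $W_i=S_i-L\eta+h(x_i)$. Each score has mean zero given the past and the current reward. The conditional expectation of the rest of $W_i$ after step $t$ is $h(X_{t+1})$. Hence (1) gives
$$\mathbb E[\Psi_iW_i]=L\,\xi\cdot\nabla\eta .$$
Also $\|\Psi_i\|_{L^4}\le CB_\xi\sqrt L$. And $\|W_i\|_{L^4}\le C\sqrt L$, because $W_i$ is $h(x_{i-1})$ plus the temporal differences of the block.

Let bars denote averages over the $n$ blocks, and put $v_i=(\Psi_i-\bar\Psi)/L$. Then
$$\frac1n\sum_iv_iS_i+\langle v,h\rangle=\frac1L\big(\overline{\Psi W}-\bar\Psi\,\bar W\big).$$
Lemma 2, with $s=2$ and powers of $P^L$, shows that correlations between blocks decay geometrically. Together with $\|\bar\Psi\|_{L^4}\le CB_\xi\sqrt{L/n}$, this shows that the right side estimates $\xi\cdot\nabla\eta$ with mean squared error at most $CB_\xi^2/n$.

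On the left, only $\langle v,h\rangle$ is unknown. Replace it by $\hat I$. Since $\mathbb E\|v\|_4^2\le CB_\xi^2/L$, Lemma 10 bounds the total error by $CB_\xi^2(1/n+\varepsilon_n^2/L)$. Average over $\xi$ and use the properties of $\varepsilon_n$. ∎

*Proof of Theorem 9.* Dropping fewer than $L$ terms changes $\tilde\Delta_T$ by $O(L/T)$, so assume $T=nL$. Use the same reduction to scalars, with target $\xi\cdot\tilde\Delta_T$. Define
$$D(f)=\frac1T\sum_{t<T}\xi\cdot(\psi_t-\bar\psi)f(X_{t+1}),$$
where $\bar\psi$ is the average score. The difference $\xi\cdot\tilde\Delta_T-D(h)$ is $\xi\cdot\bar\psi$ times the sample average of $h-\pi h$. These factors have $L^4$ norms $O(T^{-1/2})$ and $o(1)$, so the difference has second moment $o(1/T)$.

Fix $\rho>0$. Apply Lemma 4 with $s=1$ to the $L$ chains obtained by sampling $(X_t,Y_t,U_t,X_{t+1})$ every $L$ steps, with marks $1$ and $(\xi\cdot\psi_t)_\pm/\sqrt K$. By Azuma's inequality, $|\xi\cdot\bar\psi|\le\rho$ except with exponentially small probability. Put $\gamma_\xi=\|\xi\cdot\mathbb E[\psi_0\mid X_1]\|_{L^4}$. Since $D$ vanishes on constants, Hölder's inequality and (5) give, with probability $1-O(n^{-3})$,
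$$D(f)\le C(\gamma_\xi+\rho\sqrt K)\,|f|_{\rm ref}+C_{\rho,K}\,\varepsilon_n\qquad\text{for all }f\in\mathcal V.$$

Let $t_n=(\varepsilon_n/\sqrt n)^{1/2}$, so that $\varepsilon_n=o(t_n)$ and $t_n=o(n^{-1/2})$. Let $v$ be the zero-sum vector of least $\|v\|_4$ with $\sup_{\mathcal V}|D(f)-\langle v,f\rangle|\le t_n$, or zero if there is none. Output $\hat I$ for this $v$. For large $n$, (6) gives $\|v\|_4\le C(\gamma_\xi+\rho\sqrt K)$. By Lemma 10, the mean squared error is at most $C(\gamma_\xi+\rho\sqrt K)^2L^2/T+o(1/T)$. Finally, $\mathbb E_\xi\gamma_\xi^2\le\sqrt3\gamma^2$, and the estimator does not depend on $\rho$, which is arbitrary. ∎

The next lemma and Theorem 8 complete the proof of Theorem 1.

**Lemma 11** *If $\mathcal V$ is convex, its hull has fat-shattering dimension at most $C(\kappa+1)/u^2$. If $\mathcal V$ is any class with $\operatorname{fat}(u)=O(u^{-p})$ and $p<2$, its hull has dimension $O(u^{-2})$.*

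*Proof.* Suppose that the hull $u$-shatters $N$ points.

In the convex case, let $\mathcal N(t)$ be the covering number of $\mathcal V$ in the normalized $\ell_1$ norm on these points. Fix $f_0\in\mathcal V$, and apply Lemma 3 to $\pm(\mathcal V-f_0)$ at the levels $(t/8)(9/8)^k$. By (2), this gives a family of logarithmic size at most $CN(\kappa/(t^2N))^{0.99}$ that approximates every $f\in\mathcal V$ pointwise within $t/4+|f-f_0|/8$. So the ball of radius $2t$ about $f_0$ in $\mathcal V$ is covered by that many balls of radius $t$ with centres in $\mathcal V$. Summing over dyadic scales,
$$\ln\mathcal N(t)\le CN\big(\kappa/(t^2N)\big)^{0.99}.$$
By convexity, members of the hull are limits of functions $\lambda_1f-\lambda_2f'+\lambda_3$, with $f,f'\in\mathcal V$ and $|\lambda_i|\le1$. So the hull is covered by $\mathcal N(t)^2(C/t)^3$ balls of radius $Ct$. By the Gilbert–Varshamov bound, it contains $e^{cN}$ functions at mutual distance at least $u/2$. Taking $t=cu$ gives $N\le C\kappa/u^2+C\ln(2/u)$.

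In the second case we use the theorem of Mendelson and Vershynin [9]: under any distribution, the $L^2$ covering number of $\mathcal V$ at radius $t<1$ is at most $(2/t)^{C\operatorname{fat}(ct)}$. For $p<2$, Dudley's entropy integral converges. So for uniform random signs,
$$\mathbb E\sup_f\Big|\frac1N\sum_i\sigma_if(x_i)\Big|\le C_{\mathcal V}/\sqrt N .$$
A bound of this form passes to the hull, where shattering makes the left side at least $u$. ∎

## 4 Algorithm

The algorithm never fits $h$. It maintains a known linear functional whose value at $h$ remains to be estimated. At each stage it uses the Poisson equation to exchange a small part of this functional for observed rewards. The weights are fixed before the data they multiply are seen. Any imbalance that they create is kept in the functional and corrected by later stages.

The absolute constants $C_1,M,\alpha,\lambda$ are chosen below. Let $\varepsilon=\max\{\varepsilon_n,n^{-1/2}\}$ and $J=\lceil\ln n/\ln(1/\lambda)\rceil$.

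**Residual Balancing Algorithm:**

**Given:** a standard class $\mathcal V$, a reference sample, and a zero-sum vector $v$. If $v=0$, return 0.

Let $\hat\eta$ be the average reward over a fresh segment of $n$ blocks. Set $a=\|v\|_4$, $v\leftarrow v/a$ and $\hat I=0$.

**for** $j=0,\dots,J-1$ **do**

1. Set $m=\lceil n/(j+1)^2\rceil$, $e_j=(j+1)^{4/3}\varepsilon$ and $\Lambda=1/(Me_j)$.
2. Let $g$ maximize $\langle v,g\rangle-\frac34\|g\|_{\rm ref}^{4/3}$ over $\Lambda\mathcal V+\mathbb R$. Let $\varphi=g^{1/3}$ be its real cube root.
3. Take a fresh segment of $m$ blocks, with boundary states $Z_0,\dots,Z_m$ and reward sums $S_0,\dots,S_{m-1}$. Define
$$D(f)=\frac1m\sum_{i<m}\varphi(Z_i)\big(f(Z_i)-f(Z_{i+1})\big).$$
4. Let $w$ minimize $\sup_{f\in\mathcal V}|D(f)-\langle w,f\rangle|$ over zero-sum vectors with $\|w\|_4\le C_1$.
5. Add $\frac{a\alpha}{m}\sum_{i<m}\varphi(Z_i)(S_i-L\hat\eta)$ to $\hat I$.
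6. Set $v_i\leftarrow(\varphi(x_i)-\alpha w_i)/\lambda$ and $a\leftarrow\lambda a$. Leave the loop if $\|v\|_4>1$.

**end for**, and return $\hat I$.

*Proof of Lemma 10.* Condition on the data used before stage $j$, and suppose that $\sum_iv_i=0$ and $\|v\|_4\le1$. Write $\|\varphi\|_4$ for the norm of the vector $(\varphi(x_i))_i$.

*The function $\varphi$ represents $v$.* Optimality in step 2 with respect to the added constant gives $\sum_i\varphi(x_i)=0$. Optimality also gives, for every $f\in\mathcal V$,
$$\langle v-\varphi,\Lambda f\rangle\le\langle v-\varphi,g\rangle\le\|\varphi\|_4^3-\|\varphi\|_4^4 .$$
Taking $f=0$ shows that $\|\varphi\|_4\le1$, and then
$$\sup_{f\in\mathcal V}|\langle v-\varphi,f\rangle|\le Me_j.\tag{7}$$
Since $\varphi$ sums to zero, the constant added in $g$ is at most $\Lambda$ in absolute value, so $g\in2\Lambda\mathcal V$. For the same reason, $\|\varphi\|_4^4=\langle\varphi,g-z\rangle$ for every constant $z$. Hölder's inequality then gives
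$$|g|_{\rm ref}=\|g\|_{\rm ref}=\|\varphi\|_4^3 .$$
Apply (5) to $g/\Lambda$, and to $g/\Lambda$ minus its best constant under $\pi$, which also lies in $2\mathcal V$. For $M\ge1$ we obtain
$$\|g\|_\pi\le2C_0,\qquad|g|_\pi\ge\|\varphi\|_4^3/C_0-1/M.\tag{8}$$
In particular $\|\varphi\|_{L^4(\pi)}\le C$.

*The vector $w$ represents $D$.* We have $\varepsilon_m\le e_j$ and $m\ge cn/\ln^2n$. The failure probability obtained in the proof of Lemma 4 is smaller than any power of $1/m$. So, except with probability $O(n^{-3})$, both $(Z_i)_{i<m}$ and $(Z_{i+1})_{i<m}$ satisfy (5) with $e_j$ in place of $\varepsilon_n$.

On this event, the empirical $L^4$ norm of $\varphi$ on the first of these samples is at most $C$. Subtract from $f\in\mathcal V$ its best constant on the reference sample. Then Hölder's inequality and the norm comparisons give
$$D(f)\le C_1(|f|_{\rm ref}+e_j),$$
where $C_1$ depends only on $C_0$. This fixes $C_1$. By (6),
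$$\sup_{f\in\mathcal V}|D(f)-\langle w,f\rangle|\le C_1e_j.\tag{9}$$

*Subtracting $w$ reduces the norm.* Let $Q=P^L$. By Lemma 2 and (8),
$$\mathbb ED(g)=\operatorname{Cov}_\pi(\varphi,g)-\mathbb E_\pi[\varphi\,(Qg-\pi g)]\ge\operatorname{Cov}_\pi(\varphi,g)-C\delta^{1/4}.$$
Let primes denote values at an independent state drawn from $\pi$, and read $0/0$ as zero. Since $g=\varphi^3$, Hölder's inequality gives
$$\operatorname{Cov}_\pi(\varphi,g)=\frac12\mathbb E\frac{(g-g')^2}{\varphi^2+\varphi\varphi'+\varphi'^2}\ge\frac{\|g-g'\|_{L^{4/3}}^2}{3\|\varphi^2+\varphi'^2\|_{L^2}}\ge c|g|_\pi^2 .$$

Suppose that $\|\varphi\|_4\ge1/2$, and take $M\ge16C_0$. Then (8) gives $|g|_\pi\ge1/(16C_0)$. Fixing $\delta$ small enough, we get $\mathbb ED(g)\ge3c_1$ for an absolute $c_1>0$.

Each summand of $D(g)$ is bounded by $C\Lambda^{4/3}\le Cn^{2/3}$ and has absolute mean at most $C$. Its variance is therefore at most $Cn^{2/3}$. Split the indices into residue classes modulo $\lceil6\log_2n\rceil+1$. By regeneration, each class is within total variation $n^{-5}$ of an iid sample, and it has size at least $cn/\ln^3n$. Bernstein's inequality now gives $D(g)\ge2c_1$, except with probability $O(n^{-3})$.

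Both $D$ and $w$ vanish on constants. So (9) implies $\langle w,g\rangle\ge2c_1-C_1/M\ge c_1$, once $M$ is fixed large enough. For $\alpha\le1$, expanding the fourth power gives
$$\|\varphi-\alpha w\|_4^4\le\|\varphi\|_4^4-4\alpha\langle w,g\rangle+C\alpha^2\le1-4\alpha c_1+C\alpha^2.$$
Fix $\alpha\le1/(4C_1)$ small enough that this is at most $\lambda^4$ for some $\lambda\in[3/4,1)$. If instead $\|\varphi\|_4<1/2$, then $\|\varphi-\alpha w\|_4\le3/4\le\lambda$ directly. In both cases the new $v$ sums to zero and has norm at most 1.

*Adding up the errors.* Let $\mathcal E$ be the event that no exception occurs at any stage. Its probability is $1-O(n^{-3}\ln n)$. Write $v^{(j)}$ and $a_j=\lambda^ja_0$ for the values at the start of stage $j$. Since $h\in\mathcal V$, (7) and (9) give, on $\mathcal E$,
$$\big|a_j\langle v^{(j)},h\rangle-a_{j+1}\langle v^{(j+1)},h\rangle-a_j\alpha D(h)\big|\le Ca_je_j.$$
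Let $\Theta_i$ be the sum of the temporal differences $\zeta_t$ over block $i$. The quantity added in step 5 exceeds $a_j\alpha D(h)$ by
$$\frac{a_j\alpha}{m}\sum_{i<m}\varphi(Z_i)\,\Theta_i+a_j\alpha L(\eta-\hat\eta)\,\frac1m\sum_{i<m}\varphi(Z_i).$$
The function $\varphi$ was fixed before this segment was seen. So the first term is a martingale sum, with $L^2$ norm at most $Ca_j\sqrt{L/m}$. On $\mathcal E$, the second has $L^2$ norm at most $Ca_j\sqrt{L/n}$. The final remainder satisfies $|a_J\langle v^{(J)},h\rangle|\le a_0/n$.

By telescoping and Minkowski's inequality, the root mean squared error on $\mathcal E$ is at most
$$\frac{a_0}{n}+Ca_0\sum_{j\ge0}\lambda^j\Big((j+1)^{4/3}\varepsilon+(j+1)\sqrt{L/n}\Big)\le Ca_0\big(\varepsilon_n+\sqrt{L/n}\big).$$
This proves the lemma. ∎

Each run solves $O(\ln T)$ convex problems over $\mathcal V$. The proofs use only the first four moments of $\xi$, so the average over $2^K$ sign vectors can be replaced by a four-wise independent family of size $O(K^2)$. We have not optimized the constants or tested the algorithm experimentally.
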